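# All or Nothing: How Much Shuffling Storage-Aware SGD Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) asks for independent random examples, while storage systems deliver whole blocks. Partial shuffles such as CorgiPile and Corgi² aim to keep the accuracy of SGD at the price of a constant number of passes per epoch. We determine the best possible trade-off in the classical model of stochastic convex optimization, where the average loss is convex and the stochastic gradients are bounded. With $N$ blocks of $b$ examples and a buffer of $n$ blocks, matching SGD costs $\Theta(\min\{b,\log_n N\})$ passes per epoch. This is the cost of a full shuffle, and it recurs in every epoch. The lower bound covers all randomized first-order algorithms, including those that copy and rewrite the data adaptively. Without writes, the cost is $\Theta(\min\{b,N/n\})$. We prove a corresponding barrier for smooth nonconvex objectives. In contrast, when every individual loss is convex, we show that $O(1)$ passes per epoch suffice for any data layout.

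## 1 Introduction

Large training sets are stored in blocks, and fetching one example costs about as much as fetching its block. Examples in a block often resemble each other, so consuming whole blocks can slow SGD considerably. A full shuffle removes the problem. For $N$ blocks of size $b$ and a buffer of $n$ blocks, it takes $\Theta(\min\{b,\log_n N\})$ passes over the data [1].

Partial shuffles are meant to avoid this expense. CorgiPile [21] mixes a few random blocks in the buffer and never writes to storage. Livne, Kaplun, Malach and Shalev-Shwartz [11] add one offline pass that writes mixed blocks back. Their method, Corgi², reduces the excess variance of block gradients by a factor of about $n$. These works leave a basic question open: how many block transfers does it take to be as accurate as random-access SGD?

We answer this question by optimizing over the data loader and the learning algorithm together. Under the classical assumptions for SGD, no method improves on a full shuffle per epoch by more than a constant factor. Block variance at a fixed point does not detect the obstruction. The iterate can record which examples were used, a cheap shuffle makes the next examples predictable from that record, and the predicted examples can be useless at that iterate.

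**Our Contributions.**

1. We give matching upper and lower bounds on block transfers for stochastic convex optimization, with and without writes (Theorem 1). Writing reduces the overhead from $N/n$ to $\log_n N$, with both capped at $b$.
2. We extend the barrier to smooth nonconvex objectives with bounded variance (Theorem 2). An algorithm with the gradient budget of minibatch SGD pays for a full shuffle per epoch or for a transfer per minibatch.
3. We show that the overhead disappears when each loss is convex (Theorem 3).

**Related Work.**

The analyses in [11, 21] give upper bounds for particular loaders. Work on data order, such as [15, 17], studies prescribed update rules. Oracle lower bounds [2, 14, 16, 20] cover general algorithms but count gradient evaluations. Dividing such a bound by $b$ gives no shuffling overhead, and is not valid when loaded examples can be reused. We know of no earlier lower bound that forces an optimizer to pay the cost of permuting its data.

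Our convex instance builds on Nemirovski's chain [13]. Recording samples in the iterate was used to prove generalization lower bounds for gradient methods in [12, 18]. Here the record must survive an arbitrary algorithm that tries to erase it. We combine this record with the counting argument of Aggarwal and Vitter [1] and with halving and weighted majority [10]. Kale, Sekhari and Sridharan [7] showed that convexity of the average and convexity of each loss have different statistical consequences. We obtain a separation in data access.

The nonconvex instance uses gated chains and a radial map as in [2, 3], and spreads each hidden direction over many examples, as in [16]. Theorem 3 combines accelerated proximal steps [4, 9] and nested variance reduction [6, 22], in the spirit of recursive preconditioning [19].

## 2 Setting and Algorithm

We minimize $F(x)=\frac1m\sum_{i=1}^m f_i(x)$ over a subset of $\mathbb R^d$. Storage follows the external-memory model of [1].

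- The $m=Nb$ examples start in $N$ *original blocks* of size $b$. Examples are indivisible but may be copied.
- There are $W=N^{c_0}$ addresses, each holding at most $b$ examples. Here $c_0\ge2$ is any fixed constant, on which implicit constants may depend.
- The buffer starts empty and holds at most $M=nb$ examples. We assume $4\le n\le N/8$.
- A *read* copies the contents of an address into the buffer, discarding examples as needed. A *write* overwrites an address with at most $b$ examples from the buffer. Each is one *transfer*.
- A *query* $(i,x)$ returns $f_i(x)$ and a stochastic gradient $g_i(x)$. It is allowed only while example $i$ is in the buffer.

The *cost* of an algorithm is its worst-case number of transfers. Randomness, computation, and memory for indices and query answers are free. As usual for dimension-free bounds, the algorithm must work in every dimension with a number of queries bounded independently of $d$. Except in Theorem 2, that bound can be arbitrarily large.

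Our baseline implements independent sampling by sorting.

**Algorithm 1 (SGD with a full shuffle per epoch).** For each run of $T'\le m$ steps:

1. Draw $T'$ independent uniform indices.
2. Scan the original blocks, writing one copy of an example for each time it was drawn.
3. Put the copies in the order of the draws by external merge sort.
4. Read them sequentially and perform the SGD steps.

Each run costs $O(N+(T'/b)\log_n N)$ [1]. Hence $T$ steps cost $O(N+(T/b)\log_nN)$ and use $O(N)$ addresses.

## 3 Theory

### 3.1 Notations and Assumptions

Let $X$ be the Euclidean unit ball. We consider three classes.

1. **Convex average.** $F$ is convex on $X$, $\frac1m\sum_i g_i(x)\in\partial F(x)$, and $\|g_i(x)\|\le1$. Queries lie in $X$. The goal is $\hat x\in X$ with $\mathbb E F(\hat x)-\min_XF\le\varepsilon$. Projected SGD achieves this in $T=\varepsilon^{-2}$ steps [14].

2. **Smooth average.** On $\mathbb R^d$, $\nabla F$ is $L$-Lipschitz, $F(0)-\inf F\le\Delta$, $\frac1m\sum_i g_i=\nabla F$, and $\frac1m\sum_i\|g_i-\nabla F\|^2\le\sigma^2$. The goal is $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$. Put $J=L\Delta/\varepsilon^2$, $V=\sigma^2/\varepsilon^2$ and $T=JV$. For $J,V\ge1$, SGD achieves this with $O(J)$ minibatches of size $O(V)$ [5].

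3. **Convex losses.** This is the first class with each $f_i$ convex and 1-Lipschitz, and $g_i\in\partial f_i$.

### 3.2 Main Result

**Theorem 1.** *Let $\varepsilon\le1/40$ and $T=\varepsilon^{-2}$. For a convex average, the minimum cost of accuracy $\varepsilon$ is*
$$\Theta\Big(\min\Big\{T,\;N+\frac Tb\log_nN\Big\}\Big).$$
*Among algorithms that never write, it is*
$$\Theta\Big(\min\Big\{T,\;N+\frac Tb\cdot\frac Nn\Big\}\Big).$$

Thus one of two methods is always optimal: random access or Algorithm 1.

**Theorem 1 Proof Sketch.** Consider a game in which a player names examples one at a time. Before each move, an adversary who sees the history vetoes half of the dataset. We turn any veto rule into a fixed optimization problem whose solution requires $\Omega(T)$ legal moves.

Each history $h$ has a hidden direction $e_h$, and each depth $\ell$ has a hidden direction $v_\ell$. At a point that encodes $h$, vetoed examples return zero. Any other example $i$ returns a multiple of
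$$v_{|h|+1}+e_{hi}-e_h .$$
Progress along $v_{|h|+1}$ therefore writes the extended history $hi$ into the iterate. A linear identity among these vectors shows that no combination of answers erases the record.

The adversary now lists every order of examples that $Q$ transfers can produce, and vetoes the most common continuations. Each legal move shrinks the list by a factor of $m/2$. Counting the list gives the bound. The full proof is in Appendix B.1.

#### 3.2.1 Convergence Rate Analysis

Solving Theorem 1 for $\varepsilon$ gives the best error attainable with $PN$ transfers, for $P$ above a constant:
$$\Theta\left(\sqrt{\frac{\min\{b,\log_nN\}}{Pm}}\right)\ \text{ in general},\qquad
\Theta\left(\sqrt{\frac{\min\{b,N/n\}}{Pm}}\right)\ \text{ without writes}.$$
Random-access SGD has error $O(1/\sqrt{Pm})$ after $P$ epochs. The second lower bound applies to CorgiPile. The first applies to Corgi², to its repeated versions, and to shuffling once before training, whatever optimizer consumes the data.

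The barrier persists when $F$ is smooth.

**Theorem 2.** *There is a constant $C$ with the following property. Suppose $J,V\ge C$ and $n,V\le N^{1/10}$. For a smooth average, every algorithm that reaches accuracy $\varepsilon$ with at most $rT$ queries, where $r\ge1$, has cost*
$$\Omega\Big(\min\Big\{J,\;\frac{T}{rb}\log_nN\Big\}\Big).$$
*In particular, if $T\ge m$ and $V\le b/\log_nN$, Algorithm 1 has optimal cost among algorithms with $O(T)$ queries.*

Convexity of the individual losses removes the barrier.

**Theorem 3.** *For convex losses and $T=\varepsilon^{-2}$, accuracy $\varepsilon$ can be reached with $O(N+T/b)$ transfers, that many addresses, and a buffer of four blocks.*

The algorithm behind Theorem 3 uses $O(T)$ independent examples, as SGD does. Most of them belong to a few very large batches, inside which order is irrelevant. Smaller batches account for geometrically smaller shares of the data, so all batches can be assembled at the cost of a few scans.

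### 3.3 Complexity Analysis

The table lists the transfers needed to match the guarantee of $\mathcal T\ge1$ epochs of random-access SGD, that is, $T=\mathcal Tm$.

| Class | Algorithms | Transfers |
|---|---|---|
| Convex average | Read-only | $\Theta(\mathcal TN\min\{b,N/n\})$ |
| Convex average | All | $\Theta(\mathcal TN\min\{b,\log_nN\})$ |
| Smooth average, in the tight range of Theorem 2 | $O(T)$ queries | $\Theta(\mathcal TN\log_nN)$ |
| Convex losses | Theorem 3 | $O(\mathcal TN)$ |

### 3.4 Discussion

1. **The hard losses.** They are piecewise affine in Theorem 1 and piecewise smooth in Theorem 2, and $g_i$ is the gradient of the current piece. They have jumps that cancel in the average. The standard SGD assumptions allow this, but the individual smoothness assumed in [11] does not. We do not settle the case of losses that are individually smooth and nonconvex.
2. **Indivisibility.** Coding across records can beat the classical sorting bound [8], and our transfer bounds do not cover coded storage. The reduction to the veto game (Lemma 2) does not depend on the storage model.
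3. **Practice.** These are worst-case results in high dimension, with large constants. The algorithm of Theorem 3 makes many queries per loaded example.

## References

[1] A. Aggarwal, J. Vitter. The input/output complexity of sorting and related problems. *CACM*, 1988.

[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[4] R. Frostig, R. Ge, S. Kakade, A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

[5] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[6] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

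[7] S. Kale, A. Sekhari, K. Sridharan. SGD: the role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074.

[8] B. Li, Z. Li, S. Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079.

[9] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[10] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Inform. Comput.*, 1994.

[11] E. Livne, G. Kaplun, E. Malach, S. Shalev-Shwartz. Corgi²: a hybrid offline-online approach to storage-aware data shuffling for SGD. arXiv:2309.01640.

[12] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

[14] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

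[15] L. Nguyen, D. Phan, J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260.

[16] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.

[17] I. Safran, O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.

[18] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. Preprint, 2024.

[19] D. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 2014.

[20] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[21] L. Xu et al. In-database machine learning with CorgiPile: stochastic gradient descent without full data shuffle. *SIGMOD*, 2022.

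[22] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## Appendix A. Random Directions

**Lemma 1.** *Let $E$ be a finite set. Let $U_1,U_2,\dots$ be $d\times E$ matrices whose entries are i.i.d. centered Gaussians of variance at most $1/d$. Fix finite sets $\mathcal A_j\subset\mathbb R^E$. Let $x$, with $\|x\|\le1$, be a function of all the vectors $U_ja$, $a\in\mathcal A_j$. For each $j$, with probability at least $1-2|E|\exp(-d\eta^2/2)$,*
$$|\langle x,U_jw\rangle|\le\eta\|w\|_1\qquad\text{for all }w\perp\mathcal A_j .$$

*Proof.* Let $\Pi$ project onto $\mathcal A_j^\perp$. For each basis vector $e$, the Gaussian vector $U_j\Pi e$ is independent of $x$. So $|\langle x,U_j\Pi e\rangle|\le\eta$ except with probability $2\exp(-d\eta^2/2)$. Take a union bound and write $w=\sum_ew_e\Pi e$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

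Random access costs $O(T)$, and Algorithm 1 gives the other general upper bound. Without writes, each scan can collect $M-b$ independent samples in the buffer, which gives $O(N+TN/M)$. We turn to the lower bounds.

A *veto rule* $Z$ assigns to each finite sequence $h$ of examples a set $Z(h)\subset[m]$ of size at most $m/2$. A sequence $(i_1,\dots,i_k)$ is *admissible* if $i_j\notin Z(i_1,\dots,i_{j-1})$ for all $j$. Put $K=\lfloor T/800\rfloor\ge2$.

**Lemma 2.** *Fix a veto rule. Every algorithm that reaches accuracy $\varepsilon$ for convex averages has a run in which the queried examples contain an admissible subsequence of length $K$.*

*Proof.* Let $q\ge1$ bound the number of queries. Enlarge the veto sets so that each $A(h)=[m]\setminus Z(h)$ has exactly $m'=\lceil m/2\rceil\ge2$ elements. Set
$$\gamma=K^{-3/2}/20,\qquad \eta=\gamma/(20q).$$

**The instance.** Let $H$ be the set of admissible sequences of length at most $K$. Let $\mathbb R^E$ have an orthonormal basis consisting of $v_1,\dots,v_K$ and $e_h$ for nonempty $h\in H$. Put $e_\emptyset=v_{K+1}=0$. For $h\in H$ with $|h|<K$ and $i\in A(h)$, define
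$$a_{hi}=v_{|h|+1}+e_{hi}-e_h,\qquad p_h=\frac1{m'}\sum_{i\in A(h)}a_{hi}.$$
Let $c_\emptyset=\gamma$, and $c_h=-\gamma|h|$ otherwise. Draw $U\in\mathbb R^{d\times E}$ with i.i.d. $\mathcal N(0,1/d)$ entries, and put
$$F(x)=\max_{h\in H,\ |h|<K}\ \big(\langle x,Up_h\rangle+c_h\big).$$
Let $h(x)$ be the first maximizer in a fixed order. With $h=h(x)$, set $f_i(x)=0$ and $g_i(x)=0$ for $i\notin A(h)$. For $i\in A(h)$, set
$$f_i(x)=\frac m{m'}\big(\langle x,Ua_{hi}\rangle+c_h\big),\qquad g_i(x)=\frac m{m'}Ua_{hi}.$$
The $f_i$ average to the convex function $F$, and the $g_i(x)$ average to $Up_h\in\partial F(x)$.

**A likely event.** Let $(i_t,x_t)$ be the queries, and regard the output as one more point $x_t$. Define the set of *reached* sequences
$$R_t=\{h(x_s)i_s:\ s<t,\ i_s\in A(h(x_s))\}.$$
For a suitable $d=O(q^3K^4\log m)$, the following hold together with probability at least $0.9$.

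(i) The columns of $U$ have norms in $[0.9,1.1]$, and their pairwise inner products are at most $\eta$ in absolute value.

(ii) For all $t$ and all $w\perp\{a_u:u\in R_t\}$, we have $|\langle x_t,Uw\rangle|\le\eta\|w\|_1$.

Item (i) is Gaussian concentration. For (ii), fix the algorithm's coins and a *script* $(h_s,i_s)_{s<t}$. Answer query $s$ by the formulas above with $h_s,i_s$ in place of the true values. The resulting $x_t$ depends on $U$ only through the vectors $Ua_{h_si_s}$ with $i_s\in A(h_s)$. Apply Lemma 1 to each of the at most $(q+1)(|H|m)^q$ scripts. The true run follows one of them.

**The record cannot be erased.** Assume (i) and (ii), and suppose that no sequence of length $K$ is ever reached. We prove by induction on $t$ that
$$h(x_t)\in R_t\cup\{\emptyset\}\qquad\text{and}\qquad F(x_t)\ge-\gamma K. \tag{1}$$
Write $R=R_t$, $y_\ell=\langle x_t,Uv_\ell\rangle$ and $z_u=\langle x_t,Ue_u\rangle$. By induction, $R\cup\{\emptyset\}$ is closed under prefixes. Hence, for $u\notin R$, the vector $e_u$ is orthogonal to every $a_{u'}$ with $u'\in R$. This gives $|z_u|\le\eta$.

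For $1\le\ell\le K$, the vector
$$v_\ell-v_{\ell+1}-\sum_{u\in R,\ |u|=\ell}e_u$$
is also orthogonal to every $a_{u'}$ with $u'\in R$. The inner product is $1-1$ if $|u'|=\ell$, is $-1+1$ if $|u'|=\ell+1$, and has no nonzero terms otherwise. Therefore $s_\ell=\sum_{u\in R,|u|=\ell}z_u$ satisfies
$$|s_\ell-(y_\ell-y_{\ell+1})|\le(q+2)\eta. \tag{2}$$

The affine piece of $F$ indexed by a sequence $h$ of length $\ell$ has value $\beta_\ell+\xi_h$, where
$$\beta_\ell=y_{\ell+1}-\gamma\ell,\qquad \xi_h=\frac1{m'}\sum_{i\in A(h)}z_{hi}-z_h+\gamma\mathbf 1[h=\emptyset].$$
If $h\notin R\cup\{\emptyset\}$, then $|\xi_h|\le2\eta$.

Choose $\ell\in\{0,\dots,K-1\}$ to maximize $\beta_\ell$. If $\ell\ge1$, then $y_{\ell+1}-y_\ell\ge\gamma$, so (2) gives $-s_\ell\ge\gamma-(q+2)\eta$. If $\ell\le K-2$, then $y_{\ell+1}-y_{\ell+2}\ge-\gamma$, so $s_{\ell+1}\ge-\gamma-(q+2)\eta$. The latter bound also holds for $\ell=K-1$, since $s_K=0$.

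Sum $\xi_h$ over the at most $q$ sequences $h\in R\cup\{\emptyset\}$ of length $\ell$. Their reached children contribute $s_{\ell+1}/m'$, and their other children contribute at least $-q\eta$. The remaining terms contribute $-s_\ell$ if $\ell\ge1$, and $\gamma$ if $\ell=0$. Thus
$$\sum_h\xi_h\ \ge\ \gamma/2-(3q+4)\eta\ >\ 2q\eta .$$
Some such $h$ therefore has value greater than $\beta_\ell+2\eta$, and so beats every piece outside $R\cup\{\emptyset\}$. This proves the first part of (1). Also $|y_K|\le\eta$ by (ii), so $F(x_t)\ge\beta_{K-1}\ge-\gamma K$.

**The error.** By (i), the point $x^*=-\frac1{2\sqrt K}\sum_\ell Uv_\ell$ lies in $X$, and
$$F(x^*)\le-\frac{0.81-3K\eta}{2\sqrt K}+\gamma\le-\frac{0.35}{\sqrt K}.$$
By (1), the output has error at least $0.3/\sqrt K$. Under (i) we have $\|g_i\|\le7$. Divide the instance by 7, and use the zero instance when (i) fails.

Each prefix of a reached sequence was reached at an earlier query, by the induction above, which remains valid until length $K$ is first reached. So a reached sequence of length $K$ is an admissible subsequence of the queries. If no run had one, the expected error would be at least $0.9\cdot0.3/(7\sqrt K)>\varepsilon$. ∎

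Say that a schedule of transfers *serves* a sequence if its entries are in the buffer at nondecreasing times. Let the algorithm have cost $Q$. By Lemma 2, for every veto rule, one of its schedules serves an admissible sequence of length $K$. We use three rules.

**Rule 1.** Veto the original blocks of the previous entries, up to the first $\lfloor N/2\rfloor$ entries. These entries then come from different original blocks, each of which must be read. Hence
$$Q\ge\min\{K,\lfloor N/2\rfloor\}. \tag{3}$$

**Rule 2.** Divide the sequence into periods of $2M$ entries. Veto the examples already used in the current period, and the $\lfloor N/4\rfloor$ original blocks used most often in it. This vetoes at most $2M+m/4\le m/2$ examples.

A complete period has $2M$ distinct examples. At least $M$ of them must be read between its first and last entries, which takes $n$ reads. Each original block contributes at most $1+2M/\lfloor N/4\rfloor\le1+16M/N$ entries. So without writes, the period needs at least $\min\{M,N\}/17$ reads. Therefore
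$$Q=\Omega(K/b),\qquad\text{and without writes}\quad Q=\Omega(\min\{K,KN/M\}). \tag{4}$$
If $K<2M$, both bounds follow from (3) instead. Together, (3) and (4) prove the read-only lower bound.

**Rule 3.** Let $\mathcal S$ be the set of all sequences of length $K$ that some schedule of $Q$ transfers serves. We bound $|\mathcal S|$ as in [1]. Treat buffers and blocks as sets, and postpone each discard until space is needed. A transfer is specified by its type, its address, and a set of at most $b$ examples, out of at most $M+b$, to write or discard. This gives at most $2W(3(n+1))^b$ choices. There are at most $2^{K+Q}$ ways to interleave entries with transfers, and at most $M$ choices for each entry. Thus
$$|\mathcal S|\le\big(4W(3(n+1))^b\big)^Q(2M)^K.$$

After history $h$, veto the $\lfloor m/2\rfloor$ examples $i$ for which $hi$ is a prefix of the most members of $\mathcal S$. An admissible move keeps at most a $2/m$ fraction of the members extending $h$. Since $\mathcal S$ has an admissible member, $|\mathcal S|\ge(m/2)^K$. Hence
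$$Q\ \ge\ \frac{K\log(N/4n)}{\log(4W)+b\log(3(n+1))}.$$
If $N\ge16n^2$, this is $\Omega(\min\{K,(K/b)\log_nN\})$. Otherwise $\log_nN\le4$, and (4) gives the same bound. Combining it with (3) proves Theorem 1. ∎

### B.2 Proof of Theorem 2

We use a version of the game in which each move is a set. Fix an integer $s\le N^{1/10}$, with $N$ larger than a constant. A *batch veto rule* $Z$ assigns a set of at most $\zeta=m/(80s^2)$ examples to each finite sequence of sets. A sequence $S_1,S_2,\dots$ is *admissible* if each $S_k$ is disjoint from $Z(S_1,\dots,S_{k-1})$.

**Lemma 3.** *Fix a batch veto rule, a multiple $K$ of 4, and $q\ge1$. There is a random smooth-average instance with $L=O(1)$, $\Delta=O(K)$ and $\sigma^2=O(s)$ on which every $q$-query algorithm, with probability at least $0.8$, does one of the following.*

*(a) It outputs a point with $\|\nabla F\|\ge0.1$.*

*(b) It queries admissible sets $S_1,\dots,S_{K/2}$ in successive disjoint time intervals. Each has size at most $s$, and at least $K/4$ of them have size at least $s^2K/(4q)$.*

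*Proof.* **Certificates.** Let $D=20s$, and give example $i$ the color $c(i)=i\bmod D$. The only certificate of level 0 is $\emptyset$. A certificate of level $\ell\in\{1,\dots,K\}$ is a set of $s$ pairs $(C',i)$, where each $C'$ has level $\ell-1$ and the examples $i$ have distinct colors.

Each certificate $C$ of even level has a *trail*, which is empty at level 0. At higher levels, choose by a fixed rule a pair $(C'',i'')$ that belongs to $C'$ for the largest number of pairs $(C',i)\in C$. Let $S$ be the set of those examples $i$. The trail of $C$ is the trail of $C''$ followed by $S$.

For $C'$ of odd level, call an example *silent* if it lies in $Z(\operatorname{trail}(C''))$ for some $(C'',i'')\in C'$. At even levels no example is silent. At most $s\zeta=m/(4D)$ examples are silent, and each color has at least $m/(2D)$ members. Let $\pi_C$ be the distribution that gives each color mass $1/D$, spread uniformly over its members that are not silent for $C$. Then $m\pi_C(i)\le4$.

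**Vectors.** A *ticket* $\tau=(C,t)$ consists of a certificate and a *generation* $t\in\{1,\dots,q+1\}$. Its level is that of $C$. Let $\mathbb R^E$ have an orthonormal basis consisting of a vector $u_c$ for each color and *tags* $e_\tau$ and $e_{\tau,i}$. With numbers $\delta_t\in(0,0.1]$ chosen below, put
$$v=\frac1{\sqrt D}\sum_cu_c,\qquad a_\tau=v+\delta_te_\tau,\qquad a_{\tau,i}=\sqrt D\,u_{c(i)}+\delta_te_{\tau,i},\qquad p_\tau=\sum_i\pi_C(i)a_{\tau,i}.$$
Note that $\|p_\tau-v\|\le\delta_t$.

Write $x=(x_1,\dots,x_K)$ with *components* $x_j\in\mathbb R^d$. Draw $U_1,\dots,U_K\in\mathbb R^{d\times E}$ with i.i.d. $\mathcal N(0,0.99/d)$ entries. The dimension is chosen last. For large $d$, all singular values lie in $[0.99,1]$ with probability at least $0.95$. Otherwise use the zero instance. Put
$$\rho(x_j)=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\qquad z_j=U_j^\top\rho(x_j),$$
so that $\|z_j\|\le1$.

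Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,1/2]$ and 1 on $[3/5,\infty)$. Define
$$\Phi_0(z)=-\sum_{j=1}^K\psi(y_{j-1})(2+y_j),\qquad y_0=1,\quad y_j=\langle z_j,v\rangle.$$
For a ticket $\tau$ of level $\ell$, define $\Phi_\tau$ by the same formula, with $v$ replaced by $a_\tau$ for $j\le\ell$ and by $p_\tau$ for $j=\ell+1$.

**Decoding.** Draw $\theta$ uniformly from $[1,3/2]$, and let $\kappa=1/(100qD)$. We use finitely many tests of the form $\lambda(z)>\theta$. The tests of generation 0 have $\lambda(z)=4\langle z_j,v\rangle$. For each tag $e$ of generation $t$ and each $j$, a test of generation $t$ has $\lambda(z)=\langle z_j,e\rangle/(\kappa\delta_t)$. If it passes, $e$ is *visible* in component $j$.

Let $\ell$ be the largest $j$ whose generation-0 test passes. If there is none, the decoder outputs $(\emptyset,1)$. Otherwise it finds the least $t\le q$ for which the tags of generation at most $t$ visible in component $\ell$ include one of the following.

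- A tag $e_\tau$ with $\tau$ of level at least $\ell$. Then let $C$ be a level-$\ell$ certificate equal to, or nested in, that of $\tau$.
- A set of $s$ tags $e_{(C',t'),i}$, with each $C'$ of level $\ell-1$ and the $i$ of distinct colors. Then let $C$ be the set of these pairs $(C',i)$.

It outputs $(C,t+1)$, breaking ties using only tests of generation at most $t$. If no such $t$ exists, it outputs nothing. Whether the output is a given ticket therefore depends only on tests of earlier generations than that ticket.

**The instance.** Replace each test by a smooth step function of $\lambda(z)-\theta$ that agrees with it outside $[-w,w]$. The width $w$ is specified below and does not depend on $d$ or the $\delta_t$. Let $\omega_\tau(z)$ be the multilinear extension of the Boolean function "the decoder outputs $\tau$", evaluated at the smoothed tests. Put
$$\Phi=\Phi_0+\sum_\tau\omega_\tau(\Phi_\tau-\Phi_0).$$
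Take all $C^2$ norms on the product of the unit balls. For $\tau$ of generation $t$, the norm of $\omega_\tau$ has a bound independent of $\theta$ and of $\delta_t,\delta_{t+1},\dots$. The norm of $\Phi_\tau-\Phi_0$ tends to zero with $\delta_t$. So we can choose $\delta_1,\delta_2,\dots$ in turn to make $\|\Phi-\Phi_0\|_{C^2}\le0.01$ for every $\theta$. Define
$$F(x)=\Phi(z)+\frac14\sum_j\sqrt{1+\|x_j\|^2}.$$
As a function of $y$, $\Phi_0$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The map $\rho$ has bounded first and second derivatives. Hence $F$ is $O(1)$-smooth, and $F(0)-\inf F\le3K$.

If $z$ decodes to $\tau=(C,t)$ of level $\ell<K$, let
$$f_i(x)=F(x)-\psi(\langle z_\ell,a_\tau\rangle)\,\big\langle z_{\ell+1},\,m\pi_C(i)a_{\tau,i}-p_\tau\big\rangle,$$
where the factor $\psi$ is 1 if $\ell=0$. In all other cases let $f_i=F$. Let $g_i$ be the gradient with the decoder's output held fixed. The averages are $F$ and $\nabla F$, and $\|g_i-\nabla F\|^2=O(s)$ everywhere.

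**What a query reveals.** Call a point *clear* if $|\lambda(z)-\theta|>w$ for all tests. Suppose a clear point decodes to $\tau$ of level $\ell$. Near it, $\Phi=\Phi_\tau$. The summands with $j\ge\ell+2$ vanish there, since the arguments of their factors $\psi$ are at most $3/8+0.1<1/2$ at the point. In $f_i$, the vector $p_\tau$ cancels from summand $\ell+1$.

The answer to the query is therefore a function of $x,\tau,i$ and the following *revealed* vectors: $U_ja_\tau$ for $j\le\ell$, and $U_{\ell+1}a_{\tau,i}$ if $\ell<K$ and $i$ is not silent. It does not otherwise depend on $\theta$.

As in Lemma 2, consider all scripts of at most $q$ pairs (ticket, example). The numbers of scripts and tests do not depend on $w$, $d$ or the $\delta_t$. Given the coins and the matrices, each script determines the next point without reference to $\theta$. That point fails to be clear with probability at most $4w$ per test. Choose $w$ so that all these points are clear with probability at least $0.95$.

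For any fixed $\eta>0$ and large $d$, the conclusion of Lemma 1 holds for $\rho(x_j)$, for all scripts and components, with probability at least $0.95$. Assume these events, with $\eta$ sufficiently small.

**Certificates must be earned.** Say that $C$ is *earned by time $k$* if every $(C',i)\in C$ is the certificate and example of one of the first $k$ queries, and $i$ is not silent for $C'$. We claim that the $k$-th point, counting the output as the last, decodes to a ticket of generation at most $k$ whose certificate is earned by time $k-1$.

Assume this for earlier points. The run so far follows a script. The claim is immediate if no generation-0 test passes, so let $\ell\ge1$ be as in the decoder. By Lemma 1, a tag that occurs in no revealed vector of component $\ell$ is invisible there. So any output of the decoder has the claimed properties. In the first decoding case we use that certificates nested in an earned one are earned, which follows from the induction hypothesis.

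It remains to show that there is an output. For each color $c$, consider
$$u_c-\sum_{\tau}\frac{e_\tau}{\sqrt D\,\delta_{t(\tau)}}-\sum_{(\tau,i):\,c(i)=c}\frac{\sqrt D\,e_{\tau,i}}{\delta_{t(\tau)}},$$
where $t(\tau)$ is the generation and the sums run over the at most $q$ vectors $a_\tau,a_{\tau,i}$ revealed in component $\ell$. This vector is orthogonal to all of them. If no $e_\tau$ is visible and no tag of color $c$ is visible, Lemma 1 gives
$$\langle z_\ell,u_c\rangle\le2q\sqrt D\,\kappa=0.02/\sqrt D.$$
If there were no output, this would hold for all but fewer than $s$ colors. Cauchy–Schwarz would then give $\langle z_\ell,v\rangle\le0.02+\sqrt{s/D}<1/4$, contradicting the choice of $\ell$. This proves the claim.

**An output of level below $K$ satisfies (a).** In this case $y_K\le3/8$. Let $j$ be the first index with $y=y_j<3/5$. Then $\alpha=-\partial\Phi_0/\partial y_j\ge\psi(y_{j-1})=1$. Put $u=U_jv$, $\rho=\rho(x_j)$ and $\nu=\sqrt{1+\|x_j\|^2}$. Up to an error of norm $0.01$, the gradient of $F$ in component $j$ is
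$$G=-\frac\alpha\nu(u-y\rho)+\frac\rho4.$$
If $\alpha/\nu\ge1/2$, then, since $y\in[-1,3/5]$ and $|y|\le\|u\|$,
$$-\langle G,u\rangle\ge\tfrac12(0.98-y^2)-\tfrac y4\ge0.16.$$
Otherwise $\nu>2$, and
$$\langle G,\rho\rangle=\tfrac14(1-\nu^{-2})-\alpha y\nu^{-3}\ge\tfrac3{16}-\tfrac3{40}>0.11.$$
In both cases $\|\nabla F\|\ge0.1$.

**An output of level $K$ satisfies (b).** Let $S_1,\dots,S_{K/2}$ be the trail of its certificate $C_K$. Let $C_{K-2},\dots,C_0$ be the certificates chosen in defining that trail, and let $t_k$ be the first time by which $C_{2k}$ is earned.

Each $i\in S_k$ was queried by time $t_k$ under a certificate $C'$ that contains a pair $(C_{2k-2},i'')$. By the claim, this query came after time $t_{k-1}$. Since $i$ is not silent for $C'$, it avoids $Z(S_1,\dots,S_{k-1})$.

Let $q_k$ count the queries of level $2k-2$. The $s$ certificates $C'$ in $C_{2k}$, counted with multiplicity, each contain $s$ pairs from a pool of at most $q_k$. The most frequent pair therefore gives $|S_k|\ge s^2/q_k$. Since $\sum_kq_k\le q$, at least $K/4$ indices have $q_k\le4q/K$. ∎

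**Lemma 4.** *Let $n,s\le N^{1/10}$ with $N$ sufficiently large. Fix $R$, $Q$ and $1\le s_*\le s$. There is a batch veto rule such that, if $Q$ transfers serve $R$ admissible sets of size $s_*$ in successive time intervals, then*
$$Q=\Omega\big(\min\{R,\ (Rs_*/b)\log_nN\}\big).$$

*Proof.* Call the intervals *rounds*. Let $\varrho=\lfloor\frac14\log_{2n+3}N\rfloor$. We may assume $Q\le R/2$ and $Q\le Rs_*(\varrho+1)/(16b)$, since otherwise the bound holds.

**A cheap schedule is predictable.** At least $R/2$ rounds are *quiet*, meaning that they contain no transfer. Group the transfers into consecutive segments of $n$. Assign each quiet round to the segment of the latest preceding transfer. The rounds assigned to one segment use at most $2M$ distinct examples.

Form a multigraph on the segments and the original blocks. Join consecutive segments by an edge that *carries* the buffer contents between them. For each transfer, join its segment to that of the previous transfer at the same address. For the first transfer at an original address, join it to the original block instead. This edge carries the examples stored at the address just before the transfer.

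Degrees are at most $2n+2$, and the edges carry at most $2bQ$ examples in total. By induction on time, the edges carrying example $i$ connect its original block to every segment in which $i$ is in the buffer.

For each $i$, place one terminal at its original block and one for each use of $i$ in a quiet round. Terminals in a connected graph can be paired by edge-disjoint paths, leaving out at most one: take a pairing of minimum total length in a spanning tree. Do this in the graph of edges carrying $i$, and keep the later terminal of each pair, counting the original block as earliest.

We keep at least half of the quiet uses, hence at least $Rs_*/4$. Their path lengths sum to at most $2bQ$, so at most $Rs_*/8$ paths are longer than $\varrho$. Thus at least $R/8$ quiet rounds use an example whose original block, or an earlier quiet use, lies within distance $\varrho$.

**The adversary learns the schedule.** An *expert* specifies the $Q$ addresses, the quiet rounds, and their assignment to segments. There are at most $W^Q2^{2R+Q}$ experts, and each determines a graph as above.

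In a round it deems quiet, an expert predicts all examples whose original block or earlier quiet use lies within distance $\varrho$. It predicts nothing in other rounds, or if this set has more than $A=2MN^{1/4}$ elements. A ball of radius $\varrho$ has at most $N^{1/4}$ vertices, so the true expert never exceeds this limit. It predicts a member of $S_k$ in at least $R/8$ rounds.

Give each expert weight 1. Veto every example predicted by at least an $A/\zeta$ fraction of the weight. There are at most $\zeta$ such examples. After seeing $S_k$, multiply by $N^{1/4}$ the weight of each expert that predicted one of its members. If $S_k$ is admissible, these experts held a fraction at most
$$sA/\zeta=160\,ns^3N^{-3/4}\le N^{-1/4}$$
of the weight. So the total weight at most doubles in each round. Comparing it with the true expert's weight gives $N^{R/32}\le W^Q2^{3R+Q}$, and hence $Q=\Omega(R)$. ∎

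To prove Theorem 2, rescale the instance of Lemma 3 so that gradients are multiplied by $20\varepsilon$ and the smoothness is at most $L$. The gap and variance constraints allow $K=\Theta(J)$ and $s=\Theta(V)$ with $s\le V$. The hypothesis $C\le V\le N^{1/10}$ makes $N$ sufficiently large.

Let $Q$ be the algorithm's cost, $q=\lceil rT\rceil$, $R=K/4$, and
$$s_*=\min\{s,\lceil s^2K/(4q)\rceil\}=\Omega(V/r).$$
Use the rule of Lemma 4, ignoring sets smaller than $s_*$ and cutting the others down to their $s_*$ smallest elements. If (b) never occurred, the expected gradient norm would be at least $1.6\varepsilon$. So (b) occurs in some run, and Lemma 4 gives the bound.

If $V\le b/\log_nN$, then $(T/b)\log_nN\le J$. For $r=O(1)$ and $T\ge m$, the bound then matches Algorithm 1. ∎

### B.3 Proof of Theorem 3

It suffices to reach error $O(\varepsilon)$. Put $\beta=1/\varepsilon$ and
$$\phi_i(x)=\min_{u\in X}\Big(f_i(u)+\frac\beta2\|u-x\|^2\Big),\qquad \bar\phi=\frac1m\sum_i\phi_i .$$
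These Moreau envelopes are convex and $\beta$-smooth on $\mathbb R^d$. On $X$ they satisfy $f_i-\varepsilon/2\le\phi_i\le f_i$ and $\|\nabla\phi_i\|\le1$.

While $i$ is in the buffer, the projected subgradient method computes $\nabla\phi_i(x)$ to any accuracy with a dimension-free number of queries. For fixed sample indices, the algorithm below is a finite composition of maps with dimension-free Lipschitz constants. We may therefore treat these gradients as exact.

A *$\lambda$-problem* is a function $P(x)=\bar\phi(x)+\frac\lambda2\|x\|^2+\text{(affine)}$ on $X$. It is determined, up to a constant, by a point $y\in X$ and the vector $g=\nabla P(y)$. Write $x^*$ for its minimizer and $\operatorname{gap}_P=P-P(x^*)$. Smoothness and convexity of each $\phi_i$, together with the optimality of $x^*$, give
$$\frac1m\sum_i\|\nabla\phi_i(x)-\nabla\phi_i(x^*)\|^2\le2\beta\operatorname{gap}_P(x). \tag{5}$$
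If $P'=P+\langle\xi,\cdot\rangle$, strong convexity gives $\operatorname{gap}_P\le\operatorname{gap}_{P'}+\|\xi\|\sqrt{2\operatorname{gap}_P/\lambda}$. Hence
$$\operatorname{gap}_P\le2\operatorname{gap}_{P'}+2\|\xi\|^2/\lambda, \tag{6}$$
and the same holds with $P$ and $P'$ exchanged.

Let $C$ be a large constant. Put $R=\lceil20\sqrt C\rceil$, $k=\lceil\log_{4/3}(2C^4)\rceil$ and $\theta_t=2/(t+4)$. For large $C$ we have $kR\le C/2$.

**Algorithm 2: Solve$(\lambda,y,g)$.**

1. If $\lambda\ge8\beta$, return the projection of $y-g/(\lambda+\beta)$ onto $X$.
2. Otherwise set $\Lambda=C\lambda$ and $x_0=w_0=y$. For $t=0,\dots,R-1$:
   - Set $c_t=(1-\theta_t)x_t+\theta_tw_t$ and $y'=x_t$.
   - Repeat $k$ times: draw a fresh i.i.d. batch $S$ of size $\lceil80C^3\beta/\lambda\rceil$, compute
   $$g'=g+\lambda(y'-y)+\Lambda(y'-c_t)+\frac1{|S|}\sum_{i\in S}\big(\nabla\phi_i(y')-\nabla\phi_i(y)\big),$$
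   and replace $y'$ by Solve$(\lambda+\Lambda,y',g')$.
   - Set $x_{t+1}=y'$ and $w_{t+1}=w_t+(x_{t+1}-c_t)/\theta_t$.
3. Return $x_R$.

**Lemma 5.** *Let $P$ be the $\lambda$-problem with $\nabla P(y)=g$, and put $\Gamma=\operatorname{gap}_P(y)$. The output of Solve$(\lambda,y,g)$ has expected gap at most $\Gamma/8$.*

*Proof.* We use induction from the leaves of the recursion. In step 1, the output $x$ satisfies
$$P(x)\le\min_{u\in X}\big(P(u)+\tfrac\beta2\|u-y\|^2\big)\le P(x^*)+(\beta/\lambda)\Gamma.$$

**Inner loop.** Let $P_t=P+\frac\Lambda2\|\cdot-c_t\|^2$ and $G_t=P_t(x_t)-P(x^*)$. By (5), the error $\xi=g'-\nabla P_t(y')$ satisfies
$$\mathbb E\|\xi\|^2\le\frac{4\beta}{|S|}\big(\operatorname{gap}_P(y')+\Gamma\big)\le\frac{4\beta}{|S|}\big(\operatorname{gap}_{P_t}(y')+G_t+\Gamma\big).$$
The recursive call is made on $P_t+\langle\xi,\cdot\rangle$. By induction and two uses of (6), its output $y''$ satisfies
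$$\mathbb E\operatorname{gap}_{P_t}(y'')\le\tfrac12\operatorname{gap}_{P_t}(y')+\frac{5\,\mathbb E\|\xi\|^2}{2(\lambda+\Lambda)}\le\tfrac34\operatorname{gap}_{P_t}(y')+\frac{G_t+\Gamma}{8C^4}. \tag{7}$$
The initial gap is at most $G_t$. So, given the state at the start of iteration $t$, the final gap $\delta_t=\operatorname{gap}_{P_t}(x_{t+1})$ has expectation at most $C^{-4}(G_t+\Gamma)$.

**Outer loop.** Define
$$\Psi_t=\frac{1-\theta_t}{\theta_t^2}\operatorname{gap}_P(x_t)+\frac\Lambda2\|w_t-x^*\|^2.$$
Strong convexity gives $\Psi_0\le(C+2)\Gamma$. Since $x_t-c_t=\theta_t(x_t-w_t)$, it also gives $G_t\le C\Psi_t$.

Let $\hat x$ minimize $P_t$, and put $u=(1-\theta_t)x_t+\theta_tx^*$. Then $u-c_t=\theta_t(x^*-w_t)$ and $u-x_{t+1}=\theta_t(x^*-w_{t+1})$. Comparing $P_t(u)$ with $P_t(\hat x)$ yields
$$\operatorname{gap}_P(x_{t+1})+\tfrac\Lambda2\|u-\hat x\|^2\le\theta_t^2\Psi_t+\delta_t.$$
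Since $\frac\Lambda2\|x_{t+1}-\hat x\|^2\le\delta_t$, we also have
$$\tfrac\Lambda2\|u-x_{t+1}\|^2\le(1+\tfrac1R)\tfrac\Lambda2\|u-\hat x\|^2+(1+R)\delta_t.$$
Using $(1-\theta_{t+1})/\theta_{t+1}^2\le\theta_t^{-2}$, we obtain $\Psi_{t+1}\le(1+1/R)\Psi_t+(R+3)^3\delta_t$. For large $C$, this implies
$$\mathbb E\Psi_{t+1}\le(1+2/R)\,\mathbb E\Psi_t+\Gamma/R.$$
Hence $\mathbb E\Psi_R\le8(C+3)\Gamma$, and $\mathbb E\operatorname{gap}_P(x_R)\le4\,\mathbb E\Psi_R/R^2\le\Gamma/8$. ∎

**The full algorithm.** Let $\lambda_j=2^{-j}$ and $P^{(j)}=\bar\phi+\frac{\lambda_j}2\|\cdot\|^2$. Start at 0, whose gap for $P^{(0)}$ is at most 1. In stage $j=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$, do the following twice: estimate $\nabla P^{(j)}$ at the current point from $\lambda_j^{-2}$ fresh samples, and call Solve with parameter $\lambda_j$.

As in (7), each repetition halves the expected gap and adds at most $\frac52\lambda_j$. Passing from $P^{(j-1)}$ to $P^{(j)}$ adds at most $\lambda_j/2$. By induction, stage $j$ ends with expected gap at most $8\lambda_j$. The final point therefore has expected error $O(\varepsilon)$ for $F$.

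**Transfers.** A call with parameter $\lambda<8\beta$ draws $O(\beta/\lambda)$ samples itself. It makes at most $C/2$ calls with parameter $(C+1)\lambda$. So its whole subtree uses at most $C_1\beta/\lambda$ samples for a constant $C_1$, and all stages together use $O(T)$.

The call tree and the batch sizes are deterministic. Draw all indices in advance, and write the required copies to one file during a single scan. This costs $O(N+T/b)$. Split off the samples of the last stage, then those of the one before it, and so on, until the rest fit in one block. The sizes decrease geometrically, so this costs $O(1+T/b)$. The stages in that remaining block run from the buffer.

Each other call receives a file holding the samples of its subtree, in arbitrary order. If $C_1\beta/\lambda\le b$, it reads the file once and needs no further transfers. Otherwise it splits the file, by a constant number of scans, into its own batches and the files of its children. Its own cost, including one read per child, is $O(\beta/(\lambda b))$.

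At depth $j$ below a call with parameter $\lambda$, these costs total $O(2^{-j}\beta/(\lambda b))$. Summing over depths and stages gives $O(N+T/b)$ transfers in all. Each scan needs only one input block and one output block in the buffer. ∎
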